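# On the Quantile Levels of Bayesian Upper Confidence Bounds for Binary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

At round $t$, the Bayes-UCB algorithm draws the arm with the largest posterior quantile of order $1-\alpha_t$. Kaufmann, Cappé and Garivier conjectured that only levels $\alpha_t$ of order $1/t$ reach the Lai–Robbins bound. We analyze arbitrary deterministic levels in $(0,1/2]$, for Bernoulli rewards and the uniform prior. We prove that a horizon-free sequence reaches the Lai–Robbins bound if and only if, for every $a>0$, the $\lceil a\log n\rceil$-th smallest of its first $n$ terms is $n^{-1+o(1)}$. The conjecture is therefore true for nonincreasing levels, up to a factor $t^{o(1)}$, and false in general. We then give lower bounds on the Bayesian regret in terms of the sorted levels, and an upper bound when the levels are at least polynomially large. Every nonincreasing choice, even one tuned to the horizon, asymptotically incurs at least twice the minimal Bayesian regret, and the original algorithm incurs exactly twice. Levels built on the largest power of two dividing $t$ remove this factor while keeping Lai–Robbins optimality, without knowledge of the horizon.

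## 1 Introduction

An optimistic bandit algorithm combines a family of confidence bounds with a rule that sets their level in each round. The rule is usually taken to demand more confidence as time passes. In this work we study what can be achieved by changing the rule alone, for the Bayes-UCB algorithm of Kaufmann, Cappé and Garivier [7]. We first recall the frequentist and Bayesian limits against which it is measured.

An agent faces $K\ge2$ Bernoulli arms with means $\mu=(\mu_1,\dots,\mu_K)\in(0,1)^K$. Let $I_t$ be the arm drawn at round $t$ and $N_n(j)$ the number of draws of arm $j$ in $n$ rounds. With $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, the regret is

$$R_n(\mu)=\sum_{j=1}^K\Delta_j\,\mathbb E_\mu[N_n(j)] .$$

A strategy is *uniformly good* if $R_n(\mu)=o(n^\gamma)$ for all $\mu$ and all $\gamma>0$. Let $d$ denote the Bernoulli Kullback–Leibler divergence. Lai and Robbins [9, Theorem 2] showed that under such a strategy, for each suboptimal arm $j$ and each $\epsilon>0$,

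$$\mathbb P_\mu\left(N_n(j)\ge\frac{(1-\epsilon)\log n}{d(\mu_j,\mu^*)}\right)\to1 . \tag{1}$$

A strategy is *asymptotically optimal* if $\limsup_n\mathbb E_\mu[N_n(j)]/\log n\le1/d(\mu_j,\mu^*)$ for all $\mu$ and all suboptimal $j$.

The Bayesian regret is $R_n^B=\int R_n(\mu)\rho(\mu)\,d\mu$, where $\rho$ is a continuous positive density on $[0,1]^K$. Given the means $\mu_{-j}$ of the arms other than $j$, write $y=\max_{i\ne j}\mu_i$, and let $\rho_j(\mu_{-j},\Delta)$ be the value of $\rho$ when $\mu_j=y-\Delta$. Lai [8, Theorem 3] proved that all strategies satisfy

$$\liminf_{n\to\infty}\frac{R_n^B}{(\log n)^2}\ge\frac J2,\qquad J=\sum_{j=1}^K\int y(1-y)\,\rho_j(\mu_{-j},0)\,d\mu_{-j} . \tag{2}$$

(His theorem applies to the restriction of $\rho$ to $(\eta,1-\eta)^K$, and one lets $\eta\to0$.) For uniform $\rho$, $J=(K-1)/(K+1)$. Lai's matching strategy uses the horizon and gives each arm its own level, depending on its number of draws.

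Bayes-UCB uses one level $\alpha_t$ for all arms. Asymptotic optimality is proved in [7] for $\alpha_t=1/(t(\log n)^c)$ with $c\ge5$. That paper conjectures that no rate other than $1/t$ is asymptotically optimal, and that $t^{-\beta}$ with $\beta<1$ does not even give logarithmic regret. It also motivates the algorithm as a simple substitute for the Bayesian optimal strategy.

Later analyses concern particular levels. Kaufmann [6] treats a variant with $\alpha_t=1/(t(\log t)^c)$, $c\ge7$, in exponential families, and examines the Bayesian regret numerically. Atsidakou et al. [2] obtain Bayesian regret of order $(\log n)^2$ with a level that is constant in time. For frequentist indices, Salomon, Audibert and El Alaoui [11] study the effect of reduced exploration, and Han, Khamaru and Zhang [5] compute the precise regret of Gaussian UCB with a constant exploration rate. Non-monotone confidence appears in the RandUCB algorithm of Vaswani et al. [12], which draws a random width shared by all arms and is minimax optimal up to logarithmic factors. To our knowledge, no published result characterizes the optimal levels or determines the leading constant of the Bayesian regret of Bayes-UCB.

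We show that both questions are answered by sorting the levels. Section 2 describes the algorithm and the reason for sorting. Section 3 states a necessary and sufficient condition for asymptotic optimality, and lower and upper bounds on the Bayesian regret; the proofs are in the appendix. Section 4 settles the conjecture of [7], shows that nonincreasing levels lose a factor of at least two against (2), and constructs levels that reach both (1) and (2).

## 2 The Bayes-UCB algorithm with arbitrary levels

The algorithm always uses independent uniform priors, whatever the density $\rho$ used to evaluate it. Let $S_{j,s}$ be the sum of the first $s$ rewards of arm $j$. We call $r_j(t)=N_{t-1}(j)+1$ the *rank* of arm $j$ at round $t$. At rank $r$, the posterior is $\mathrm{Beta}(S_{j,r-1}+1,\,r-S_{j,r-1})$. We denote by $p_{j,r}(y)$ the mass it gives to $(y,1)$.

**Algorithm 1** Bayes-UCB with levels $(\alpha_t)$

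> **Require:** deterministic levels $\alpha_1,\dots,\alpha_n\in(0,1/2]$
>
> For $t=1,\dots,n$:
> 1. For each arm $j$, find the index $q_j(t)$ such that $p_{j,r_j(t)}(q_j(t))=\alpha_t$.
> 2. Draw an arm with largest index and update its posterior.

Ties may be broken by any non-anticipating rule. The level of the first round is immaterial, since all indices are then equal. The levels are *horizon-free* if they are the first $n$ terms of one infinite sequence.

Let $\alpha_{1:n}\le\dots\le\alpha_{n:n}$ be the first $n$ levels in increasing order, and set

$$b_{k:n}=\log(1/\alpha_{k:n}).$$

The following heuristic, which is not used in the proofs, explains the role of these numbers. An arm with gap $\Delta$ needs about $\Delta^{-2}$ draws to lower $\log p_{j,r}(\mu^*)$ by one unit. A level used in fewer rounds than this hardly affects the arm. The arm is thus explored down to the level $\alpha_{k:n}$ with $k\approx\Delta^{-2}$, which takes about $b_{k:n}/d(\mu_j,\mu^*)$ draws.

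A single sequence can therefore apply different levels to different gaps. The choice $\alpha_t=1/t$ makes no use of this freedom, because half of its first $n$ terms are within a factor two of $1/n$.

## 3 Analysis of arbitrary levels for binary rewards

The number of arms is fixed throughout. For $a>0$ and $n$ large, define

$$\beta_n(a)=\frac{b_{\lceil a\log n\rceil:n}}{\log n}.$$

**Theorem 1** *Consider Algorithm 1 with horizon-free levels.*

*(i) It is asymptotically optimal if and only if $\beta_n(a)\to1$ for every $a>0$.*

*(ii) It satisfies $R_n(\mu)=O(\log n)$ for every $\mu$ if and only if $\liminf_n\beta_n(a)\ge1$ for every $a>0$ and $\limsup_n\beta_n(a)<\infty$ for some $a>0$.*

*(iii) If $\liminf_n\beta_n(a)<1$ for some $a>0$, it is not uniformly good.*

The proof uses the restriction $\alpha_t\le1/2$ only for large $t$.

The Bayesian regret depends on all the sorted levels. Fix $A\ge1$ and put

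$$\Lambda_n=\sum_{k=1}^n\frac{\min(b_{k:n},A\log n)}{k},\qquad G_n=\max_{k\le t\le n}\frac{t\,\alpha_{k:t}}{k}.$$

The sum $\Lambda_n$ measures the cost of exploration, and $G_n$ measures the lack of it. The upper bound uses a finer version of $G_n$:

$$\Gamma_n=\sum_{t=1}^n\min\left(\alpha_t,\;g_t\lambda_t^{11/2}\right),\qquad g_t=\max_{k\le t}\frac{\min(\alpha_{k:t},\alpha_t)}{k},\qquad \lambda_t=\log\frac{et}{\alpha_{1:t}}.$$

**Theorem 2** *For each $\epsilon\in(0,1)$ there are $n_0$ and $C$, depending only on $\epsilon,K,\rho,A$, such that for all $n\ge n_0$ and all levels $\alpha_1,\dots,\alpha_n\in(0,1/2]$,*

$$R_n^B\ge J\Lambda_n-\epsilon(\log n)^2, \tag{3}$$

$$R_n^B\ge n^{-\epsilon}G_n . \tag{4}$$

*If moreover all levels are at least $n^{-A}$, then*

$$R_n^B\le J\Lambda_n+\epsilon(\log n)^2+C\,\Gamma_n . \tag{5}$$

Here the levels may depend on the horizon. When they are at least $n^{-A}$, we have $\Gamma_n=O(G_n(\log n)^{13/2})$. The theorem then determines the polynomial order of the Bayesian regret:

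$$R_n^B=n^{o(1)}\max(1,G_n). \tag{6}$$

If in addition $\Gamma_n=o((\log n)^2)$, it determines the leading term:

$$R_n^B=J\sum_{k=1}^n\frac1k\log\frac1{\alpha_{k:n}}+o\left((\log n)^2\right). \tag{7}$$

**Corollary 1** *If $R_n^B\sim\frac J2(\log n)^2$, then*

$$\alpha_{\lceil n^\gamma\rceil:n}=n^{\gamma-1+o(1)}\quad\text{for every }\gamma\in(0,1). \tag{8}$$

*The converse holds when the levels are at least $n^{-A}$ and $\Gamma_n=o((\log n)^2)$.*

**Proof** Write $\ell=\log n$. By (4), $b_{k:n}\ge\log(n/k)-o(\ell)$ uniformly in $k$. Also $\sum_k k^{-1}\log(n/k)\sim\ell^2/2$.

Suppose that $b_{\lceil n^\gamma\rceil:n}\ge(1-\gamma+\eta)\ell$ along a subsequence, with $0<\eta<\gamma$. Then $\min(b_{k:n},A\ell)\ge\log(n/k)+\eta\ell/2$ for $n^{\gamma-\eta/2}\le k\le n^\gamma$. Hence $\Lambda_n\ge(1/2+\eta^2/4-o(1))\ell^2$ along that subsequence, contradicting (3).

The converse follows from (7), the substitution $k=n^\gamma$ and dominated convergence. □

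Condition (8) says that, on a logarithmic scale, the levels are spread like a sample from the uniform distribution. This is the distribution from which Thompson sampling draws its quantiles.

Both theorems rest on the following bounds, which sharpen the lower bound in [7, Lemma 1]. Let $m_{j,r}=S_{j,r-1}/r$ and $d^+(u,y)=d(u,y)\mathbb 1_{(u\le y)}$.

**Lemma 1** *With $b=r\,d^+(m_{j,r},y)$,*

$$\frac{e^{-b}}{5\sqrt{1+b}}\le p_{j,r}(y)\le e^{-b}.$$

*Moreover, if $r=r_j(t)$, then $m_{j,r}\le q_j(t)\le m_{j,r}+\sqrt{\log(1/\alpha_t)/(2r)}$.*

The usual analysis shows that the index of the best arm is rarely below its mean. That fails here, since most levels may equal $1/2$. We show instead that if all indices are low at some round, then few earlier rounds can have had a high index (Lemma 3). This count is in the spirit of the saturation argument of Agrawal and Goyal [1].

## 4 Consequences for particular levels

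### 4.1 Nonincreasing levels

**Corollary 2** *(a) A horizon-free nonincreasing sequence is asymptotically optimal if and only if $\alpha_t=t^{-1+o(1)}$. For $\alpha_t=t^{-\beta}$ with $0<\beta<1$, there are $\mu$ and $\gamma>0$ such that $R_n(\mu)\ge n^\gamma$ for infinitely many $n$.*

*(b) Any nonincreasing levels, even depending on $n$, satisfy $R_n^B\ge(1-o(1))J(\log n)^2$.*

*(c) For $\alpha_t=1/(t(\log n)^c)$ with $c\ge0$, $R_n^B\sim J(\log n)^2$.*

**Proof** For nonincreasing levels, $\alpha_{k:n}=\alpha_{n-k+1}$. This lies between $\alpha_n$ and $\alpha_{\lfloor n/2\rfloor}$ when $k\le n/2$, so (a) follows from Theorem 1.

For (b), we may restrict attention to those $n$ for which $R_n^B\le(\log n)^3$. Then (4), with $k=1$ and $t=\lfloor n/2\rfloor$, gives $\alpha_{\lfloor n/2\rfloor}\le n^{-1+o(1)}$. Thus $b_{k:n}\ge(1-o(1))\log n$ for all $k\le n/2$, and (3) applies.

For (c), take $A=2$ in (5). We have $\Gamma_n\le\sum_t\alpha_t=O(\log n)$ and $\Lambda_n\le(1+o(1))(\log n)^2$. □

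The levels of [7] are thus the best nonincreasing ones to first order, and they incur twice the minimum (2).

### 4.2 Dyadic levels

Let $2^{\nu(t)}$ be the largest power of two dividing $t$. Its values $1,2,1,4,1,2,1,8,\dots$ resemble the universal restart schedule of Luby, Sinclair and Zuckerman [10].

**Corollary 3** *With the horizon-free levels*

$$\alpha_t=\frac1{2^{\nu(t)}\,(\log(t+3))^5},$$

*Bayes-UCB is asymptotically optimal, and $R_n^B\sim\frac J2(\log n)^2$ for every continuous positive density $\rho$.*

**Proof** Among any $k$ distinct rounds $t\le n$, one has $2^{\nu(t)}\le n/k$. If $k\le n/2$, the interval $(n/2,n]$ contains $k$ multiples of the power of two lying in $(n/(4k),n/(2k)]$. Hence, for $k\le n/2$,

$$\frac{k}{n(\log(n+3))^5}\le\alpha_{k:n}\le\frac{4k}{n(\log(n/2+3))^5}.$$

This gives (8), the condition of Theorem 1(i), and $\alpha_{1:n}\ge n^{-2}$ for large $n$.

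Using $\alpha_t\le(\log(t+3))^{-5}$ for the terms $k>t/2$ in the definition of $g_t$, we also get $g_t\le4/(t(\log(t/2+3))^5)$. Since $\lambda_t=O(\log(t+3))$, it follows that $\Gamma_n=O((\log n)^{3/2})$. Corollary 1 concludes the proof. □

### 4.3 Rare optimism

Fix an integer $p\ge2$. Let $\alpha_t=1/t$ when $t\ge2$ is a perfect $p$-th power, and $\alpha_t=1/2$ otherwise. The algorithm then follows the largest posterior median in all but $n^{1/p}$ rounds.

Here $\beta_n(a)\to1$ for all $a$, so the algorithm is asymptotically optimal. However, $G_n$ is of order $n^{1-1/p}$, and (6) gives $R_n^B=n^{1-1/p+o(1)}$. Within the Bayes-UCB family, optimality at every parameter is therefore compatible with a Bayesian regret exponent arbitrarily close to one.

## 5 Conclusion

For binary rewards, asymptotic optimality of Bayes-UCB is decided by the sorted levels of rank about $\log n$, while its Bayesian regret involves all ranks. Monotonicity forces the rate $t^{-1+o(1)}$ for asymptotic optimality and costs a factor of at least two in Bayesian regret. Without monotonicity, the same algorithm reaches both lower bounds.

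We do not claim that the exponent $11/2$ in $\Gamma_n$ is sharp. When $\Gamma_n$ is not $o((\log n)^2)$, Theorem 2 does not determine the leading constant. Other reward families are not covered either: the proof of Lemma 4(a) uses the boundedness of $d(\cdot,y)$, which fails for Gaussian rewards.

## A Proof of Lemma 1 and auxiliary lemmas

The formula $d(u,x)=\int_u^x\frac{\theta-u}{\theta(1-\theta)}d\theta$, Pinsker's inequality and the chi-square bound give, for $u\le x$,

$$\max\left(2(x-u)^2,\frac{(x-u)^2}{2x(1-u)}\right)\le d(u,x)\le\frac{(x-u)^2}{x(1-x)} . \tag{9}$$

The same formula shows that $d(u,x)\sim(x-u)^2/(2y(1-y))$ when $u-y$ and $x-y$ tend to zero, uniformly for $y$ in a compact subset of $(0,1)$.

**Proof of Lemma 1** As in [7], $p_{j,r}(y)=\mathbb P(X\le S_{j,r-1})$ for an independent $X\sim\mathrm{Bin}(r,y)$, with $S_{j,r-1}$ held fixed. The two upper bounds follow from the Chernoff and Pinsker inequalities.

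Zubkov and Serov [13] proved that, for integers $0\le k<r$,

$$\mathbb P(X\le k)\ge\Phi\left(\operatorname{sgn}(k/r-y)\sqrt{2r\,d(k/r,y)}\right),$$

where $\Phi$ is the standard normal distribution function. For $y\le m_{j,r}$ this gives $p_{j,r}(y)\ge1/2$, so $q_j(t)\ge m_{j,r}$. In all cases it gives $p_{j,r}(y)\ge\Phi(-\sqrt{2b})$. We conclude with $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ and $1+\sqrt{2b}\le\sqrt{3(1+b)}$. □

The next lemma handles arbitrarily small levels.

**Lemma 2** *Suppose that, before round $t$, arm $1$ has produced strictly more ones and strictly more zeros than arm $j$. If $p_{j,r_j(t)}(y)>\alpha>p_{1,r_1(t)}(y)$ for some $y$ and some $\alpha\ge\alpha_t$, then $I_t\neq1$.*

**Proof** Denote the two posterior tails by $p_1,p_j$ and their densities by $f_1,f_j$. The ratio $f_1/f_j$ is strictly unimodal and vanishes at $0$ and $1$. The derivative of $p_j-p_1$ therefore has signs $-,+,-$ in this order. As $p_j-p_1$ vanishes at $0$ and $1$ and is positive at $y$, it is positive on $[y,1)$. Since $q_j(t)>y$, we get $p_1(q_j(t))<\alpha_t$, that is, $q_1(t)<q_j(t)$. □

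Call round $T$ *$x$-low* if $\max_jq_j(T)\le x$. For $\lambda\ge1$, let $E(T,\lambda)$ be the event that $|m_{j,r}-\mu_j|\le3\sqrt{\lambda/r}$ for all arms $j$ and all $r\le T$.

**Lemma 3** *(a) $\mathbb P(E(T,\lambda)^c)\le2K(1+\log_2T)e^{-4\lambda}$. This is at most $2KT^{-3}$ if $\lambda\ge\log T$.*

*(b) Let $x<y$. If $E(T,\lambda)$ holds and $T$ is $x$-low, then at most $49K\lambda/(y-x)^2$ rounds $t\le T$ satisfy both $\alpha_t\ge e^{-\lambda}$ and $\max_jq_j(t)\ge y$.*

**Proof** (a) A violation at a rank $r\in[M,2M)$ implies $|S_{j,r-1}-(r-1)\mu_j|>2\sqrt{\lambda M}$. By Hoeffding's maximal inequality, the probability that such a rank exists is at most $2e^{-4\lambda}$. Sum over the arms and over the powers of two $M\le T$.

(b) Let arm $j$ be drawn with rank $r$ in such a round, and let $r'=r_j(T)\ge r$. By Lemma 1,

$$y\le m_{j,r}+\sqrt{\lambda/r}\le m_{j,r'}+7\sqrt{\lambda/r}\le x+7\sqrt{\lambda/r}.$$

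So $r\le49\lambda/(y-x)^2$, and each arm is drawn at most once at each rank. □

We also need a maximal inequality. For $0\le u<\mu_j$ and real $r_0\ge1$,

$$\mathbb P(\exists r\ge r_0:\ m_{j,r}\le u)\le\frac{e^{-r_0d(u,\mu_j)}}{1-\mu_j}. \tag{10}$$

Indeed, the likelihood ratio of $u$ against $\mu_j$ is a nonnegative martingale with mean one. When $m_{j,r}\le u$, its value after $r-1$ observations is at least $(1-\mu_j)e^{rd(u,\mu_j)}$.

Part (a) of the next lemma uses a ratio of divergences whose role was identified by Fan and Glynn [3]. Part (b) uses the peeling argument of Garivier and Cappé [4].

**Lemma 4** *(a) For $0<y<\mu_1$ there are $\kappa>1$ and $C$ such that $\mathbb P(\inf_rp_{1,r}(y)<\alpha)\le C\alpha^\kappa$ for all $\alpha>0$.*

*(b) There is an absolute constant $C$ such that, if $\lambda\ge\max(1,\log T)$ and $\alpha\ge e^{-\lambda}$,*

$$\mathbb P(\exists r\le T:\ p_{1,r}(\mu_1)<\alpha)\le\frac{C\lambda^{5/2}\alpha}{1-\mu_1}.$$

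**Proof** (a) Put $\eta=d(y,\mu_1)/2$ and $\kappa'=1+\eta/d(0,y)$. For $u\le y$,

$$d(u,\mu_1)\ge d(u,y)+d(y,\mu_1)\ge\kappa'd(u,y)+\eta .$$

For $b>0$, the event $\{r\,d^+(m_{1,r},y)\ge b\}$ is either empty or equal to $\{m_{1,r}\le u\}$, where $r\,d(u,y)=b$. By (10), its probability is at most $e^{-\kappa'b-r\eta}/(1-\mu_1)$. Summing over $r$ and applying Lemma 1 proves the claim for any $\kappa\in(1,\kappa')$.

(b) Define $b$ by $e^{-b}=5\alpha\sqrt{1+\lambda}$, so that $b\le\lambda$. The bound is trivial if $b<1$. Otherwise, by Lemma 1, the event implies $r\,d^+(m_{1,r},\mu_1)>b$ for some $r\le T$.

Cover $[1,T]$ by at most $1+2b\log T\le3\lambda^2$ intervals of the form $[r_0,r_0(1+1/b))$. Since $b/(1+1/b)\ge b-1$, (10) bounds the contribution of each interval by $e^{1-b}/(1-\mu_1)$. □

## B Proof of Theorem 1

Let arm $1$ be optimal and $\mu_j<u<x<\mu_1$. We use the decomposition

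$$N_n(j)\le\underbrace{\#\{t\ge1:\ t\text{ is }x\text{-low}\}}_{U}+\underbrace{\#\{t\le n:\ I_t=j,\ q_j(t)>x\}}_{V_n}. \tag{11}$$

**Study of term $V_n$** Let $W$ be the number of ranks $r$ with $m_{j,r}>u$. Hoeffding's inequality gives $\mathbb E[W]\le1/(2(u-\mu_j)^2)$.

For $k\le n$, at most $k-1$ of the first $n$ rounds have a level below $\alpha_{k:n}$. In any other round, a draw counted in $V_n$ with $m_{j,r}\le u$ satisfies $\alpha_{k:n}<p_{j,r}(x)\le e^{-rd(u,x)}$. Therefore

$$V_n\le W+k-1+\frac{b_{k:n}}{d(u,x)}. \tag{12}$$

**Study of term $U$** Assume the two conditions on $\beta_n$ in (ii). We show that $\mathbb E[U]<\infty$.

Choose $a_0>0$ and $A_0\ge1$ such that $\beta_T(a_0)\le A_0$ for large $T$. Fix $y\in(x,\mu_1)$, take $\kappa$ from Lemma 4(a), and fix $\theta\in(1/\kappa,1)$.

Suppose that $T$ is large and $x$-low, that $E(T,A_0\log T)$ holds, and that $\inf_rp_{1,r}(y)\ge T^{-\theta}$. Every round with $\alpha_t\le T^{-\theta}$ then has $q_1(t)\ge y$. At most $a_0\log T$ rounds $t\le T$ have $\alpha_t<T^{-A_0}$. By Lemma 3(b), fewer than $a\log T$ rounds $t\le T$ have $\alpha_t\le T^{-\theta}$, where

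$$a=a_0+1+\frac{49KA_0}{(y-x)^2}.$$

This means that $\beta_T(a)<\theta$, which is false for large $T$. Hence, for large $T$,

$$\mathbb P(T\text{ is }x\text{-low})\le2KT^{-3}+CT^{-\kappa\theta},$$

and the right-hand side is summable.

**Sufficiency** The condition in (i) implies those in (ii). Under the latter, take $k=\lceil a\log n\rceil$ in (12), use (11), and let $u\downarrow\mu_j$ and $x\uparrow\mu_1$. This gives

$$\limsup_n\frac{\mathbb E[N_n(j)]}{\log n}\le a+\frac{\limsup_n\beta_n(a)}{d(\mu_j,\mu_1)}.$$

Taking $a=a_0$ proves sufficiency in (ii). Letting $a\to0$ proves it in (i).

**Necessity of the lower bound on $\beta_n$** Assume that the algorithm is uniformly good. Consider $\mu_1>\mu_2=\dots=\mu_K$, and let $D=d(\mu_2,\mu_1)$, which can be any positive number.

Markov's inequality and the Borel–Cantelli lemma along powers of two show that $n-N_n(1)=o(n)$ almost surely. Hence $q_1(t)\ge m_{1,r_1(t)}\to\mu_1$, and $U$ is almost surely finite. Comparing (1) with (11) and (12), we get

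$$\frac1D\le a+\frac{\liminf_n\beta_n(a)}{d(u,x)}.$$

Letting $u\downarrow\mu_2$ and $x\uparrow\mu_1$ gives $\liminf_n\beta_n(a)\ge1-aD$. As $D$ is arbitrary, $\liminf_n\beta_n(a)\ge1$. This proves (iii).

**Necessity of the upper bound on $\beta_n$** In the same setting, let $D'>D$, and choose $y>\mu_1$ with $d(\mu_2,y)<D'$.

For $j\ge2$, almost surely $r_j(t)\to\infty$ by (1), and $r_j(t)/r_1(t)\to0$. By Lemma 1 and the law of large numbers, there is an almost surely finite $t_0$ such that, for all $t>t_0$ and $j\ge2$,

$$p_{j,r_j(t)}(y)>e^{-D'r_j(t)}>p_{1,r_1(t)}(y),$$

and arm $1$ has produced more ones and more zeros than arm $j$.

Let $k=\lceil a\log n\rceil$. If $N_n(j)+1\le b_{k:n}/D'$ for some $j\ge2$, Lemma 2 shows that arm $1$ is drawn in no round $t\in(t_0,n]$ with $\alpha_t\le\alpha_{k:n}$. In all cases, therefore,

$$n-N_n(1)\ge\min\left(k-t_0,\ (K-1)\left(\frac{b_{k:n}}{D'}-1\right)\right).$$

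Since $\mathbb P(t_0\le\sqrt{\log n})\to1$, it follows that

$$\limsup_n\ \min\left(a,\frac{(K-1)\beta_n(a)}{D'}\right)\le\limsup_n\frac{\mathbb E[n-N_n(1)]}{\log n}.$$

If the regret is logarithmic, the right-hand side is finite. Taking $a$ larger than it gives $\limsup_n\beta_n(a)<\infty$.

If the algorithm is asymptotically optimal, the right-hand side is at most $(K-1)/D$. Given any $a>0$, choose $D>(K-1)/a$ and let $D'\downarrow D$. This gives $\limsup_n\beta_n(a)\le1$. □

## C Proof of Theorem 2

Write $\ell=\log n$ and $v=\mu^*(1-\mu^*)$. We fix a small $\delta>0$, chosen at the end in terms of $\epsilon$, and let $n\to\infty$. All estimates are uniform in the levels and in the instances considered. Constants may depend on $K,\rho,A,\delta$, except that those in $O(\delta\ell)$ and $O(\delta\ell^2)$ do not depend on $\delta$.

For $z\in[1,n]$ let $\bar b(z)=\min(b_{\lceil z\rceil:n},A\ell)$. Then

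$$\int_{n^{-1/2}}^1\frac{2\bar b(\Delta^{-2})}{\Delta}\,d\Delta=\int_1^n\frac{\bar b(z)}z\,dz=\Lambda_n+O(\ell). \tag{13}$$

### C.1 Proof of the lower bound (3)

**A bound for each instance** Label the best arm $1$ and the second best $2$. Assume that $\mu_1\in[\delta,1-\delta]$ and $\Delta=\mu_1-\mu_2\in[n^{-1/2+\delta},n^{-\delta}]$. Set

$$k=\left\lceil\frac{\ell^2}{\Delta^2}\right\rceil,\qquad b=\bar b\left(\frac{3\ell^2}{\Delta^2}\right),\qquad y=\mu_1+\delta\Delta,\qquad \bar r=\left\lfloor\frac{2v(b-\delta\ell)}{(1+\delta)^2\Delta^2}\right\rfloor .$$

The event $E(n,\sqrt\ell)$ has probability $1-o(1)$ by Lemma 3(a). We claim that on this event there are at least $\bar r$ suboptimal draws.

Suppose not, so that $1\le\bar r=o(k)$. At least $2k$ rounds have $\alpha_t\le e^{-b}$. In one of them, arm $1$ is drawn with a rank $r_1>k$, while arm $2$ has a rank $r\le\bar r$.

For arm $1$, $m_{1,r_1}=\mu_1+O(\Delta\ell^{-3/4})$. It has thus produced at least $\delta k/2>\bar r$ ones and at least as many zeros. By Lemma 1 and (9), $p_{1,r_1}(y)\le e^{-\delta^2\ell^2}<e^{-b}$.

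For arm $2$,

$$\sqrt r\,(y-m_{2,r})_+\le3\ell^{1/4}+(1+\delta)\Delta\sqrt r .$$

If $r\le\ell$, (9) gives $r\,d^+(m_{2,r},y)=O(\sqrt\ell)$. If $r>\ell$, then $m_{2,r}=\mu_1+o(1)$, so $d^+(m_{2,r},y)\le(1+o(1))(y-m_{2,r})_+^2/(2v)$. In both cases $r\,d^+(m_{2,r},y)\le b-\delta\ell+o(\ell)$. Lemma 1 then gives $p_{2,r}(y)>e^{-b}$.

By Lemma 2, arm $1$ cannot be drawn in this round. This contradiction proves the claim. Each suboptimal draw costs at least $\Delta$, so

$$R_n(\mu)\ge\frac{2v}{\Delta}\left(\bar b(3\ell^2/\Delta^2)-O(\delta\ell)\right).$$

**Integration** For each $j$, integrate this bound over $\Delta\in[n^{-1/2+\delta},n^{-\delta}]$ and over those $\mu_{-j}$ whose largest coordinate lies in $[\delta,1-\delta]$ and exceeds the others by more than $n^{-\delta}$. Arm $j$ is then second best, so these $K$ sets of instances are disjoint. On them, $\rho_j(\mu_{-j},\Delta)=\rho_j(\mu_{-j},0)+o(1)$.

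The variable $z=3\ell^2/\Delta^2$ covers $[1,n]$ except for a set of $dz/z$-measure $O(\delta\ell)$. By (13), $R_n^B\ge J\Lambda_n-O(\delta\ell^2)$. This gives (3). □

### C.2 Proof of the lower bound (4)

Fix $k\le t\le n$ and let $\alpha=\alpha_{k:t}$. The first round contributes a positive constant to $R_n^B$, so we may assume $t\alpha/k\ge n^{\epsilon/2}$. In particular $\alpha\ge1/n$. Put

$$s=k\lceil\ell^2\rceil,\qquad L=\lceil4/\delta\rceil s,$$

so that $L+s\le t/2$ for large $n$.

Let $\mathcal M$ be the set of $\mu$ such that $\mu_1,\mu_2\in[1/3,2/3]$, all other means are at most $1/4$, and

$$\frac1{20\sqrt s}\le\mu_1-\mu_2\le\frac1{10\sqrt s}.$$

Its volume is at least a constant times $s^{-1/2}$. For $\mu\in\mathcal M$, let $\mu'$ be obtained by exchanging $\mu_1$ and $\mu_2$.

**The best arm starts behind** Let $F$ be the event that, during the first $t$ rounds, arm $1$ does not receive its $s$-th draw before arm $2$ does. Define $F'$ symmetrically. At least one of $F,F'$ always occurs.

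Both events depend on arms $1$ and $2$ only through their first $s$ rewards. By (9), the divergence between the laws of these rewards under $\mu$ and $\mu'$ is at most $9/100$. Their total variation distance is therefore below $1/4$, and

$$\mathbb P_\mu(F)+\mathbb P_{\mu'}(F')\ge3/4.$$

We will bound $R_n(\mu)+R_n(\mu')$, so by symmetry we may assume $\mathbb P_\mu(F)\ge3/8$.

Let $x=\mu_2-3/\sqrt s$ and

$$F_0=F\cap\{m_{2,r}>x\text{ for all }r>s\}\cap\{S_{1,s}\le s\mu_1+2\sqrt s\}.$$

By (10) and Hoeffding's inequality, $\mathbb P_\mu(F_0)\ge3/8-3e^{-18}-e^{-8}>1/3$.

**The best arm is trapped** Consider the event

$$H=\{p_{1,r}(x)<\alpha\text{ for all }L<r\le L+s\}.$$

Suppose that $F_0\cap H$ holds and that, in one of the first $t$ rounds, the rank of arm $1$ lies in $(L,L+s]$. Then arm $2$ has rank above $s$, so its index exceeds $x$. The index of arm $1$ is below $x$ unless the level is below $\alpha$, which happens in at most $k-1<s$ of these rounds.

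Hence $N_t(1)<L+s\le t/2$. On $F_0\cap H$, the sum of the gaps of the arms drawn is at least $t/(40\sqrt s)$.

**Probability of the trap** Condition on everything except the rewards of arm $1$ after the $s$-th, and suppose that $F_0$ holds. Put

$$b=\log(1/\alpha)+\delta\ell,\qquad w=\sqrt{2vb/L}.$$

Then $w\to0$ and $w\sqrt s\to\infty$, so $x=\mu_1-o(w)$.

Let $\mathbb Q$ be the law under which rewards $s+1,\dots,s+L$ of arm $1$ have mean $\mu_1-(1+\delta)w$. By Kolmogorov's inequality, with $\mathbb Q$-probability $1-o(1)$, all $r\in(L,L+s]$ satisfy

$$m_{1,r}\le\mu_1-(1+\delta)(1-s/L)w+o(w)\le x-(1+\delta/3)w .$$

For such $r$, $r\,d^+(m_{1,r},x)>b$ when $n$ is large. Lemma 1 gives $\mathbb Q(H)=1-o(1)$.

The divergence of $\mathbb Q$ from the true conditional law $\mathbb P$ is $(1+o(1))(1+\delta)^2b$. The data-processing inequality gives

$$\mathbb Q(H)\log\frac1{\mathbb P(H)}\le\mathrm{KL}(\mathbb Q,\mathbb P)+\log2,$$

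so $\mathbb P(H)\ge\alpha n^{-8\delta}$ for large $n$.

**Conclusion** For every $\mu\in\mathcal M$,

$$R_n(\mu)+R_n(\mu')\ge\frac{t\alpha n^{-8\delta}}{120\sqrt s}.$$

Since $\rho$ is bounded below, $R_n^B$ is at least a constant times $t\alpha n^{-8\delta}/s$. Taking $\delta=\epsilon/9$ proves (4). □

### C.3 Proof of the upper bound (5)

Take $\delta<1/4$. We split the draws of each suboptimal arm $j$ according to whether $q_j(t)>\mu^*-\delta\Delta_j$.

**Draws with a high index** Write $\Delta=\Delta_j$. Gaps $\Delta\le n^{-1/2}$ contribute $O(1)$ to $R_n^B$.

For larger gaps, apply (12) with $k=\lceil\Delta^{-2}\rceil$, $u=\mu_j+\delta\Delta$ and $x=\mu^*-\delta\Delta$. As the levels are at least $n^{-A}$, $b_{k:n}=\bar b(\Delta^{-2})$. By (9) and the inequality $x(1-u)\le v+\Delta$, the regret of these draws is at most

$$\frac{2(v+\Delta)\,\bar b(\Delta^{-2})}{(1-2\delta)^2\Delta}+\frac1{\delta^2\Delta}.$$

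Integrate against $\rho_j(\mu_{-j},\Delta)$. The range $\Delta>1/\ell$ contributes $O(\ell\log\ell)$. On the remaining range, $\rho_j(\mu_{-j},\Delta)=\rho_j(\mu_{-j},0)+o(1)$. By (13), the sum over $j$ is at most

$$(1-2\delta)^{-2}J\Lambda_n+o(\ell^2)=J\Lambda_n+O(\delta\ell^2).$$

**Draws with a low index** Let $D_T$ be the Bayesian regret due to the remaining draws at round $T$. We bound it in two ways.

First, in such a round the mean of the best arm exceeds its index. Under the uniform prior, each arm has this property with probability exactly $\alpha_T$. Thus

$$D_T\le K\|\rho\|_\infty\alpha_T. \tag{14}$$

Second, fix $\mu$, with arm $1$ optimal, and a suboptimal arm $j$. Put $\eta=\delta\Delta_j$. A remaining draw of $j$ at round $T$ makes that round $(\mu_1-\eta)$-low. Set

$$k=\lfloor49K\lambda_T/\eta^2\rfloor+1,\qquad\alpha=kg_T.$$

By the definition of $g_T$, either $\alpha_T\le\alpha$, or $k\le T$ and $\alpha_{k:T}\le\alpha$. Both $\alpha$ and all the first $T$ levels are at least $e^{-\lambda_T}$.

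Suppose that $E(T,\lambda_T)$ holds and that $p_{1,r}(\mu_1)\ge\alpha$ for all $r\le T$. In the first case, $q_1(T)\ge\mu_1$. In the second case, $q_1(t)\ge\mu_1$ in at least $k$ rounds $t\le T$, and Lemma 3(b) applies. In neither case is $T$ a $(\mu_1-\eta)$-low round.

Lemmas 3(a) and 4(b) therefore give

$$\mathbb P_\mu\left(T\text{ is }(\mu_1-\eta)\text{-low}\right)\le\frac{2K}{T^3}+\min\left(1,\frac{z}{(1-\mu^*)\Delta_j^2}\right),\qquad z=Cg_T\lambda_T^{7/2},$$

where we may take $C\ge1$, so that $z\ge e^{-\lambda_T}$.

On $\{\Delta_j>0\}$, the pair $(\mu^*,\Delta_j)$ has a bounded density. Moreover,

$$\int_0^1\!\!\int_0^1\Delta\min\left(1,\frac z{(1-y)\Delta^2}\right)dy\,d\Delta\le z\left(1+\log_+\frac1z\right)^2\le4z\lambda_T^2 .$$

Summing over $j$ gives $D_T\le C(T^{-3}+g_T\lambda_T^{11/2})$.

**Conclusion** Combining this with (14) yields $\sum_{T\le n}D_T\le C(1+\Gamma_n)$. Adding the draws with a high index and taking $\delta$ small proves (5). □
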